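\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The price of common weights in joint input and output selection for strongly connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many agents of a strongly connected discrete-time network must be actuated or measured when the edge weights are free, but time, energy and transient growth are limited. In structural systems theory, the same generic weights give controllability and observability. We show that, under a budget, the two goals can require incompatible weights. For every fixed $p\geq24$, we construct networks of $n$ agents that can be controlled from one agent within the budget $n^p$, and observed from that agent within the same budget, using two different weight matrices of norm at most one. A single such matrix requires $\Omega(n)$ equipped agents. A second family requires $\Omega(n/\log n)$ equipped agents for arbitrary real weights. Finally, for weight matrices of norm at most one, the minimum number of equipped agents is NP-hard to approximate within $n^{1-\varepsilon}$, even when one agent suffices for each goal separately. The structural version of this problem is solvable in cubic time.
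\end{abstract}

\section{Introduction}\label{sec:intro}

Large multi-agent dynamical systems (MADS) are usually steered and monitored through a few \emph{leaders}, i.e., agents that carry an actuator, a sensor, or both. Leaders are expensive, so we want as few of them as possible. When the dynamics matrix is given, this is a hard problem, both for controllability alone~\cite{olshevsky2014} and jointly with observability~\cite{rss2021}.

Ramos, Aguiar and Pequito~\cite{rap2021} observed that the designer of a MADS can also choose the weights of the communication protocol, which makes structural systems theory~\cite{lin1974,pka2016} applicable. For a strongly connected network of $n$ agents, they find in $\mathcal O(n^3)$ time a smallest set of leaders that ensures structural controllability and observability. In their problem, the two properties interact only through the location of the leaders. Each property holds for almost all weights, so almost all weights give both. In particular, the joint optimum is at most the sum of the two separate optima.

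A natural improvement would be to also guarantee a reasonable control and estimation effort. Known limitations on this effort concern one Gramian and given weights. Pasqualetti, Zampieri and Bullo~\cite{pzb2014} bound the control energy from below in terms of the number of inputs, the spectrum and the conditioning of the eigenvectors. Olshevsky~\cite{olshevsky2016} treats other spectral regions, and Tzoumas et al.~\cite{tzoumas2016} place actuators under an energy bound. Such limitations may disappear when the weights are tuned; for instance, weakly damped oscillations are cheap to control~\cite{lindmark2018}. The work closest to our setting is that of Becker et al.~\cite{becker2020}, who tune the weights of a fixed topology by convex relaxations so as to meet a bound on the controllability Gramian. We are not aware of an earlier lower bound caused by the need to serve both Gramians with the same weights.

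This leads to the question that we study.

\begin{description}
\item[\textsf{\textbf{RQ}}] If a network can be tuned to be cheap to control from few leaders, and can be tuned to be cheap to observe from few leaders, can it be tuned to be both, and can we find the leaders efficiently?
\end{description}

We give negative answers for every budget $n^p$, with $p\geq24$ fixed, on time, energy and transient growth. In all of our networks, the structural optimum of~\cite{rap2021} is one leader, and one leader meets the budget for each goal separately. Nevertheless:
\begin{itemize}
\item[\textit{(i)}] with \emph{contractive} weights (spectral norm at most one), the joint design may need $\Omega(n)$ leaders, which is the largest possible order (Corollary~\ref{cor:gap});
\item[\textit{(ii)}] with arbitrary real weights, it may need $\Omega(n/\log n)$ leaders (Corollary~\ref{cor:gap});
\item[\textit{(iii)}] with contractive weights, the minimum number of leaders is NP-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon>0$ (Theorem~\ref{th:hard}).
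\end{itemize}
These bounds cannot follow from an estimate on a single Gramian, because each Gramian alone can be made well conditioned from one leader.

Section~\ref{sec:prob} defines the problem. Section~\ref{sec:main} contains the construction and the proofs, and Section~\ref{sec:ex} discusses three instances. Section~\ref{sec:conc} lists what remains open.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the canonical vectors, and $\succeq$ for the positive semidefinite order. The identity is $\mathbb I$, and $\mathbb I_n^{\mathcal I}$ is the $n\times n$ diagonal matrix with ones in the positions of $\mathcal I$ and zeros elsewhere. The submatrix of $A$ with rows $\mathcal X$ and columns $\mathcal Y$ is $A[\mathcal X,\mathcal Y]$, and $A[\mathcal X]=A[\mathcal X,\mathcal X]$ is the \emph{block} of $\mathcal X$.

A real matrix $A$ is a \emph{realization} of a digraph $\mathcal G$ if $A_{ji}=0$ whenever $(i,j)$ is not an edge. The entry $A_{ji}$ is the weight of $(i,j)$ and, as in~\cite{rap2021}, it may be any real number, including zero. A \emph{cycle cover} is a family of disjoint cycles that contains all the nodes. Cycle covers index the terms of $\det A$.

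For even $r\geq4$, the \emph{ring} of size $r$ has the nodes $1,\ldots,r$, the \emph{forward} edges $(i,i+1)$ for $i<r$, and the edges $(1,1)$, $(r,1)$ and $(r,2)$. Thus, it is a cycle in which one node, called the \emph{pivot}, has a self-loop and can be bypassed. Reversing all the edges gives again a ring, with the same pivot. A ring has three cycles, of lengths $1$, $r-1$ and $r$, and only the first two are disjoint. Hence, the characteristic polynomial of any realization has the form
\begin{equation}\label{eq:ring}
z^r+az^{r-1}+bz+c,\qquad a,b,c\in\mathbb R.
\end{equation}

\section{Problem statement}\label{sec:prob}

Let $A$ be a realization of a digraph on $n$ nodes, and consider the MADS
\[
x(t+1)=Ax(t)+\mathbb I_n^{\mathcal I}u(t),\qquad y(t)=\mathbb I_n^{\mathcal J}x(t).
\]
Its leaders are the nodes in $\mathcal I\cup\mathcal J$. The problem solved in~\cite{rap2021} reads as follows.

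\medskip
\noindent$\mathcal P_1$ Given a strongly connected digraph, minimize $|\mathcal I\cup\mathcal J|$ subject to the existence of a realization that is controllable and observable.
\medskip

Given a \emph{budget} $K\geq2$, we say that $(A,\mathcal I)$ is \emph{$K$-controllable} if, for some horizon $T\leq K$,
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T-1}A^t\,\mathbb I_n^{\mathcal I}(A^\top)^t\succeq K^{-1}\mathbb I
\qquad\text{and}\qquad
\max_{0\leq t\leq T}\|A^t\|\leq K.
\end{equation}
The first condition means that every unit state can be reached from the origin in $T$ steps with input energy at most $K$. The second limits the transient growth. Without it, the energy of any nonsingular controllable system could be made arbitrarily small by multiplying $A$ by a large constant. It holds automatically if $A$ is contractive, i.e., if $\|A\|\leq1$.

Dually, $(A,\mathcal J)$ is \emph{$K$-observable} if $(A^\top,\mathcal J)$ is $K$-controllable. The triple $(A,\mathcal I,\mathcal J)$ is a \emph{$K$-design} if both properties hold, in which case the larger of the two horizons serves for both. We address the following problem.

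\medskip
\noindent$\mathcal P_2$ Given a strongly connected digraph and a budget $K$, minimize $|\mathcal I\cup\mathcal J|$ over all the $K$-designs $(A,\mathcal I,\mathcal J)$ in which $A$ is a realization of the digraph.
\medskip

In the \emph{contractive version} of $\mathcal P_2$, we also require $\|A\|\leq1$. Both versions are feasible with $n$ leaders, by taking $A=0$.

\section{The price of common weights for strongly connected networks}\label{sec:main}

Our networks are made of rings, so we start with two lemmas about them. The first shows that many rings can be tuned to lossless oscillations with distinct frequencies. It uses the pivot as a standard first-order all-pass filter.

\begin{lemma}\label{lem:tune}
Consider disjoint rings with fewer than $n$ nodes in total, each of size at most $n-3$. Their union has an orthogonal realization $U$ such that:
\begin{itemize}
\item[(a)] the eigenvalues of $U$ are at mutual angular distance at least $n^{-4}$;
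\item[(b)] every unit eigenvector of the block $U'$ of a ring has entries of modulus at least $n^{-1/2}$ at all the non-pivot nodes of that ring;
\item[(c)] if $|z|=1$ and $z$ is not an eigenvalue of $U'$, then all the entries of $(z\mathbb I-U')^{-1}$ indexed by non-pivot nodes have modulus at least $1/2$.
\end{itemize}
The same properties hold for $U^\top$.\hfill$\circ$
\end{lemma}

\begin{proof}
For a ring of size $r$, take $a\in[0,1/2]$, let $a'=\sqrt{1-a^2}$, and define the orthogonal matrix $U'$ by
\[
U'e_1=ae_1+a'e_2,\qquad U'e_i=e_{i+1}\ \ (2\leq i<r),\qquad U'e_r=-a'e_1+ae_2.
\]
For $|z|=1$ and $y_1=0$, the equation $(z\mathbb I-U')x=y$ is equivalent to
\[
x_1=\frac{-a'x_r}{z-a},\qquad zx_2=\frac{az-1}{z-a}\,x_r+y_2,\qquad zx_{i+1}=x_i+y_{i+1}\ \ (2\leq i<r),
\]
where $(az-1)/(z-a)$ has modulus one. If $y=0$, then $|x_2|=\cdots=|x_r|$ and $|x_1|\leq2|x_r|$, which gives (b). If $y=e_j$ with $j\geq2$, then going around the ring from $j$ again gives $|x_2|=\cdots=|x_r|$, and $zx_j=\omega x_j+1$ for some $|\omega|=1$. This gives (c).

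The same equations show that $e^{i\theta}$ is an eigenvalue exactly when
\[
\Phi(\theta,a)=r\theta-2\arg(1-ae^{i\theta})
\]
is an odd multiple of $\pi$. We have $\Phi(0,a)=0$, $\Phi(\pi,a)=r\pi$, and
\[
\partial_\theta\Phi=r-1+\frac{1-a^2}{|1-ae^{i\theta}|^2}\in(0,n],\qquad
\partial_a\Phi=\frac{2\sin\theta}{|1-ae^{i\theta}|^2}.
\]
Thus, the eigenvalues are $e^{\pm i\theta_l(a)}$ for $r/2$ angles $\theta_l(a)\in(0,\pi)$, which are at distance at least $\pi/n$ from each other and from $0$ and $\pi$. Since $\sin\theta_l\geq2/n$, implicit differentiation gives $\theta_l'(a)\leq-n^{-2}$.

We choose $a$ one ring at a time. Keeping a new angle at distance $n^{-4}$ from an earlier one excludes an interval of values of $a$ of length at most $2n^{-2}$. There are at most $n^2/16$ such pairs, so some $a\in[0,1/2]$ remains. This proves (a). Finally, $U^\top$ has the same spectrum and eigenvectors as $U$, and the transposed resolvent.
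\end{proof}

The second lemma will imply that a cascade of small rings attenuates some mode of a large ring. Its proof combines classical tools: the projection of roots onto the unit circle, due to Schur and used in~\cite{erdos1950}; the inequality of~\cite{dunkl1964}; and the angular distribution of the roots of sparse polynomials, cf.~\cite{hayman1972}. We include the arguments.

\begin{lemma}\label{lem:poly}
There is an absolute constant $\gamma>0$ with the following property. Let $\Pi$ be a product of $k\geq1$ polynomials of the form~\eqref{eq:ring} with $r=4$. Let $q_0(z)=z^R+az^{R-1}+bz+c$, with $R\geq160k$, and let $D\geq\max\{|c|,R(1+|a|)\}$. Then, $q_0$ has a root $\lambda$ such that
\[
|\Pi(\lambda)|\geq\tfrac12\,e^{\gamma k}\bigl(|q_0(0)\,\Pi(0)|/D\bigr)^{1/2}.
\]
\hfill$\circ$
\end{lemma}

\begin{proof}
We may assume that $q_0(0)\Pi(0)\neq0$. For a real polynomial $q$ with nonzero roots $\zeta$, counted with multiplicity, define
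\[
\psi(q)=\sum_\zeta\ln\frac{1+|\zeta|}{2\sqrt{|\zeta|}}\geq0,\qquad
\sigma_s(q)=\sum_\zeta\cos(s\arg\zeta).
\]

\emph{Step 1: one quartic.} On the set of real quartics $q=z^4+a_1z^3+b_1z+c_1$ with $c_1\neq0$, these functions are continuous, $|\sigma_s|\leq4$, and $\{\psi\leq1\}$ is compact. If $\psi(q)=0$, then all the roots have modulus one, so $|c_1|=1$, $|b_1|=|a_1|$ and $\sigma_2(q)=\sum\zeta^2=a_1^2\geq0$. If, moreover, $\sigma_2(q)=0$, then $q=z^4\pm1$ and $\sigma_8(q)=4$. Hence, $\sigma_2$ is bounded away from zero on the compact set $\{\psi=0,\ \sigma_8\leq2\}$, and there is $C_1>0$ with $C_1\sigma_2+\sigma_8\geq2$ on $\{\psi=0\}$. In turn, $\psi$ is bounded away from zero on $\{C_1\sigma_2+\sigma_8\leq1\}$. Therefore, there is $C_2>0$ such that $C_2\psi+C_1\sigma_2+\sigma_8\geq1$ for all these quartics. Summing over the factors of $\Pi$ gives
\begin{equation}\label{eq:sum}
C_2\psi(\Pi)+C_1\sigma_2(\Pi)+\sigma_8(\Pi)\geq k.
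\end{equation}

\emph{Step 2: an arc where the product is large.} Let $\widetilde\Pi(z)=\prod_\zeta(z-\zeta/|\zeta|)$, where $\zeta$ runs over the roots of $\Pi$, and let $\mu=|\widetilde\Pi(e^{i\theta_0})|\geq1$ be its maximum modulus on the unit circle. The Fourier series $\ln|1-e^{i\theta}|=-\sum_{s\geq1}\cos(s\theta)/s$ gives
\[
\frac{\sigma_s(\Pi)}{2s}=\frac1{2\pi}\int_0^{2\pi}(1-\cos s\theta)\ln|\widetilde\Pi(e^{i\theta})|\,d\theta\leq\ln\mu.
\]
By~\eqref{eq:sum}, $e^{\psi(\Pi)}\mu\geq e^{\gamma k}$ for $\gamma=1/\max\{C_2,4C_1+16\}$. Bernstein's inequality states that $|\widetilde\Pi'|\leq4k\mu$ on the unit circle. Hence, $|\widetilde\Pi(e^{i\theta})|\geq\mu/2$ whenever $|\theta-\theta_0|\leq1/(8k)$.

\emph{Step 3: a root of $q_0$ in that direction.} Shrink the sector $|\arg z-\theta_0|\leq1/(8k)$ slightly, so that its two boundary rays contain no root of $q_0$ and its opening $\alpha$ still satisfies $R\alpha\geq12\pi$. Take $|\omega|=1$ with $\omega c$ real. Along a ray, the real part of $\omega q_0$ is a nonzero polynomial with at most four terms, so it has at most three positive zeros, by Descartes' rule. Thus, $\arg q_0$ changes by at most $4\pi$ along each boundary ray. By the argument principle, the sector contains at least $(R\alpha-8\pi)/(2\pi)\geq2$ roots, counted with multiplicity.

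Call two of them $\lambda$ and $\lambda'$, with $|\lambda'|\leq|\lambda|$. For $s\geq2$, the remainder of $z^s$ modulo $(z-\lambda)(z-\lambda')$ has constant term $-\sum_{j=1}^{s-1}\lambda^j(\lambda')^{s-j}$. The remainder of $q_0$ is zero, so $|\lambda|\leq1$ implies $|c|\leq R(1+|a|)|\lambda|^{R-1}$. In all cases, $\min\{1,|\lambda|\}^{R-1}\geq|c|/D$. Since $R-1\geq8k$, we obtain $\min\{1,|\lambda|\}^{4k}\geq(|c|/D)^{1/2}$.

\emph{Step 4: conclusion.} If $\vartheta$ is the angle between $\lambda$ and $\zeta$, then
\[
|\lambda-\zeta|^2=(|\lambda|-|\zeta|)^2+4|\lambda||\zeta|\sin^2\tfrac\vartheta2\geq(|\lambda|+|\zeta|)^2\sin^2\tfrac\vartheta2.
\]
Consequently, $|\lambda-\zeta|\geq\min\{1,|\lambda|\}\,\frac{1+|\zeta|}2\,\bigl|\frac\lambda{|\lambda|}-\frac\zeta{|\zeta|}\bigr|$. Multiplying over the roots of $\Pi$,
\[
|\Pi(\lambda)|\geq\min\{1,|\lambda|\}^{4k}\,|\Pi(0)|^{1/2}e^{\psi(\Pi)}\,\mu/2,
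\]
and Steps 2 and 3 finish the proof.
\end{proof}

\subsection{The networks}

Fix an integer $L\geq2$. A \emph{chain} consists of $L+1$ rings, at \emph{levels} $0,\ldots,L$. The ring at level $0$ has size $R=480L$, and the others have size $4$. For $1\leq j\leq L$, an edge called a \emph{link} goes from the last node of level $j-1$ to the first node of level $j$. The links and the forward edges form a path through all the $484L$ nodes, which we call the \emph{spine}.

By a \emph{monotone formula} we mean a nonempty conjunction of clauses, each of which is a disjunction of one to three distinct variables that are either all unnegated (a \emph{positive} clause) or all negated (a \emph{negative} clause). We require every variable to occur in clauses of both kinds. The smallest example is the unsatisfiable formula $\varphi_0=v\wedge\neg v$. Algorithm~\ref{alg:net} turns a monotone formula into a network.

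\begin{algorithm}[H]
\caption{Construction of the network $\mathcal G(\varphi,L,m)$}\label{alg:net}
\begin{algorithmic}[1]
\STATE \textbf{input}: a monotone formula $\varphi$ and integers $L\geq2$ and $m\geq1$
\STATE \textbf{create}, for every clause, one chain for each of its variables; call the chain positive or negative according to the clause
\STATE \textbf{add}, for every ordered pair of distinct chains of a clause and every level $j$, a \emph{cross edge} from node $2$ of level $j$ in the first chain to node $2$ of level $\min\{j+1,L\}$ in the second
\STATE \textbf{reverse} all the edges created so far for the negative clauses
\STATE \textbf{create}, for every variable $v$, a \emph{relay}: a path $(s_1,s_2,s_3,s_4)$, self-loops at $s_2$ and $s_3$, and the edges $(s_1,s_3)$ and $(s_2,s_4)$
\STATE \textbf{join} in series, by new edges, the node $s_4$, the spines of the positive chains of $v$ (in any order) and the node $s_1$, forming a path $P_v^+$ from $s_4$ to $s_1$; form $P_v^-$ likewise from the negative chains of $v$
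\STATE \textbf{take} $m$ disjoint copies of the resulting digraph, called \emph{teams}
\STATE \textbf{add} a \emph{hub} $h$, with edges from $h$ to every $s_1$ and to every node of a positive chain, and edges to $h$ from every $s_4$ and from every node of a negative chain
\end{algorithmic}
\end{algorithm}

Within a team, let $\mathcal X_v^+$ and $\mathcal X_v^-$ be the node sets of the positive and negative chains of $v$. Together with the relay, they form the \emph{module} of $v$ (see Figure~\ref{fig:team}). Each module is strongly connected and is joined to the hub in both directions, so the network is strongly connected. If $\varphi$ has $w$ occurrences of variables, then a team has $N\leq486Lw$ nodes, and $n=mN+1>1900$.

Reversing all the edges, and renaming $s_i$ as $s_{5-i}$, gives a network of the same kind for the formula with all its literals negated. This operation transposes $A$ and exchanges inputs with outputs. We call it the \emph{mirror symmetry}.

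Intuitively, a leader can handle many teams at once only if they store signals almost without loss. In each module, the relay can then close $P_v^+$ or $P_v^-$ into a long cycle, but not both, and the remaining chains fall apart into weakly coupled rings. A positive chain in this state is easy to control but hard to observe, and a negative chain behaves in the opposite way. The cross edges remove this difficulty whenever some chain of the same clause lies on a long cycle. Encoding a truth value by a choice between two routes in a cycle cover is a standard device, cf.~\cite{valiant1979}.

\begin{theorem}\label{th:upper}
For every truth assignment to the variables of a monotone formula $\varphi$, the network $\mathcal G(\varphi,L,m)$ has a contractive realization $A$ such that:
\begin{itemize}
\item[(a)] if all the negative clauses are satisfied, then $(A,\{h\})$ is $n^{24}$-controllable;
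\item[(b)] if all the positive clauses are satisfied, then $(A,\{h\})$ is $n^{24}$-observable.\hfill$\circ$
\end{itemize}
\end{theorem}

\begin{proof}
If $v$ is true, then its relay and $P_v^+$ carry a ring of even size with pivot $s_2$. If $v$ is false, we use $P_v^-$ instead. We call these rings \emph{long}, and we split all the remaining chains into their own rings, which we call \emph{short}. The long and short rings of all the teams partition the nodes other than $h$. Let $U$ be given by Lemma~\ref{lem:tune} for these rings.

In each team and each satisfied clause, pick a chain that lies in a long ring. For every short ring of that clause, select one cross edge between it and the picked chain, leaving the short ring if the clause is positive and entering it if the clause is negative. Let $\Gamma$ have weight one on the selected edges and zero elsewhere, so its Frobenius norm is at most $\sqrt n$. The selected edges start in short positive rings or in long rings of false variables. They end in short negative rings or in long rings of true variables. Hence, no ring contains both a start and an end.

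Let $f$ equal $n^{-1/2}$ at every $s_1$ and at node $2$ of every short positive ring, and zero elsewhere. Let $g$ equal $n^{-1/2}$ at every $s_4$ and at node $2$ of every short negative ring, and zero elsewhere. Listing the hub first, set
\[
A=\begin{bmatrix}0&\eta g^\top\\ \eta f&(1-2\eta)V\end{bmatrix},\qquad V=U+n^{-7}\Gamma,\qquad\eta=n^{-6}.
\]
This is a realization, and $\|A\|\leq(1-2\eta)(1+\eta)+\eta<1$. We prove (a). The proof of (b) is the same, with $U^\top$, $\Gamma^\top$ and $g$ in place of $U$, $\Gamma$ and $f$.

\emph{Every mode is excited.} Write $U=Q\Lambda Q^*$, where $Q$ is unitary, each column of $Q$ is supported on one ring, and $\Lambda=\operatorname{diag}(z_i)$. By Lemma~\ref{lem:tune}(a), $|z_i-z_j|\geq2/(\pi n^4)$ for $i\neq j$. Let $\widehat\Gamma=Q^*\Gamma Q$, and define $E_{ij}=n^{-7}\widehat\Gamma_{ij}/(z_j-z_i)$ for $i\neq j$ and $E_{ii}=0$. Comparing Frobenius norms gives $\|E\|\leq n^{-2}$. Since no ring contains both a start and an end, $\widehat\Gamma$ has zero diagonal and $E^2=\widehat\Gamma E=0$. Therefore,
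\[
V=S\Lambda S^{-1},\qquad S=Q(\mathbb I+E),\qquad S^{-1}=(\mathbb I-E)Q^*.
\]
Let $\widehat f=S^{-1}f$. If $z_i$ belongs to a long ring or to a short positive ring, then $|\widehat f_i|\geq n^{-1}-n^{-2}$, by Lemma~\ref{lem:tune}(b). Otherwise, it belongs to a short negative ring. Its clause is satisfied, so exactly one selected edge $(\xi,\xi')$ enters this ring, from a long ring with block $U'$. By Lemma~\ref{lem:tune}(b) and~(c),
\[
|\widehat f_i|=n^{-7}\,|Q_{\xi'i}|\,\bigl|[(z_i\mathbb I-U')^{-1}]_{\xi s_1}\bigr|\,n^{-1/2}\geq n^{-8}/2.
\]

\emph{The Gramian.} Let $T=n^6+1$ and $H_{ij}=\sum_{t=0}^{T-2}(z_i\bar z_j)^t$. The diagonal entries of $H$ equal $n^6$ and the others have modulus at most $\pi n^4$, so $H\succeq\frac12n^6\,\mathbb I$. Let $A_0$ be $A$ with its first row set to zero. The Gramian of $(A_0,\{h\})$ with horizon $T$ is block diagonal, with blocks $1$ and
\[
\eta^2\sum_{t=0}^{T-2}(1-2\eta)^{2t}V^tff^\top(V^\top)^t\succeq\eta^2e^{-5}\,S\operatorname{diag}(\widehat f)\,H\operatorname{diag}(\widehat f)^*S^*.
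\]
Since $\|S^{-1}\|\leq2$, its smallest eigenvalue is at least $n^{-22}/(32e^5)\geq9n^{-24}$.

Finally, let an input $u_0$ at the hub produce the trajectory $x(t)$ for $A_0$, from $x(0)=0$. Since $\|A_0\|\leq1$, we have $\|x(t)\|\leq\sqrt T\|u_0\|$. The input $u(t)=u_0(t)-e_h^\top Ax(t)$ produces the same trajectory for $A$, and $\|u\|\leq(1+\eta T)\|u_0\|\leq3\|u_0\|$. Thus, $A$ reaches every unit state with energy at most $n^{24}$.
\end{proof}

The all-false assignment satisfies the negative clauses, and the all-true assignment satisfies the positive ones. Hence, \emph{for every monotone formula, the hub alone meets the budget $n^{24}$ for each goal separately}. By genericity, the optimum of $\mathcal P_1$ is then one.

\subsection{Lower bounds for common weights}

We now consider arbitrary weights and arbitrary leaders. The next lemma collects the consequences of the budget. Part (b) is a quantitative Popov--Belevitch--Hautus test, and part (c) says that some team without leaders loses little volume.

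\begin{lemma}\label{lem:norm}
Let $(\widetilde A,\mathcal I,\mathcal J)$ be a $K$-design on $\mathcal G(\varphi,L,m)$ with horizon $T$, in which $\nu\geq2$ teams have no leader. Set $A=K^{-2/T}\widetilde A$ and $M=K^6$. Then:
\begin{itemize}
\item[(a)] $\sum_{t\geq0}\|A^t\|\leq M$ and $\nu N\leq K$;
\item[(b)] $\|Ax-\lambda x\|\geq M^{-3}\|x\|$ for all $\lambda\in\mathbb C$ and all $x\in\mathbb C^n$ that vanish on $\mathcal J$, and likewise for $A^\top$ and $\mathcal I$;
\item[(c)] the block $F$ in $A$ of some team without leaders satisfies $|\det F|^2\geq M^{-5/(\nu-1)}$.\hfill$\circ$
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:budget}, $\|\widetilde A^t\|\leq K^{1+t/T}$ for all $t$. Hence, $\sum_t\|A^t\|\leq K\sum_t2^{-t/T}\leq2K^2\leq M$. Starting from the origin, the state at time $T$ of the teams without leaders is a linear function of $x_h(0),\ldots,x_h(T-1)$. Controllability then forces $\nu N\leq T\leq K$.

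(b) The infinite-horizon controllability and observability Gramians of $A$, denoted by $W_c$ and $W_o$, have their eigenvalues in $[K^{-5},4K^4]\subseteq[M^{-1},M]$. They satisfy
\[
W_c=AW_cA^\top+\mathbb I_n^{\mathcal I},\qquad W_o=A^\top W_oA+\mathbb I_n^{\mathcal J}.
\]
Let $x$ be a unit vector that vanishes on $\mathcal J$, and let $\epsilon=\|Ax-\lambda x\|$. In the norm defined by $W_o$, the vectors $x$ and $Ax$ have the same length, so $|1-|\lambda||\leq M\epsilon$. Let $z$ be a point of the unit circle closest to $\lambda$. By (a), $\|(z\mathbb I-A)^{-1}\|\leq M$. Thus, $1\leq M\|Ax-zx\|\leq M(1+M)\epsilon\leq M^3\epsilon$. The proof for $A^\top$ uses $W_c$.

(c) Let $\mathcal Z$ be any nonempty union of teams without leaders, $\mathcal Z'=\mathcal Z\cup\{h\}$, $H=A[\mathcal Z,\mathcal Z']$ and $W=W_c[\mathcal Z']$. The equation for $W_c$ gives $W_c[\mathcal Z]=HWH^\top$. In particular, $H$ has full row rank, and $H=(HH^\top)^{1/2}Q$, where $Q$ has orthonormal rows. Therefore,
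\[
\det(HH^\top)=\det W_c[\mathcal Z]\,/\det(QWQ^\top).
\]
Both matrices on the right are compressions of $W$ to hyperplanes. By eigenvalue interlacing, their determinants lie in $[M^{-1}\det W,\,M\det W]$. Hence,
\begin{equation}\label{eq:volume}
M^{-2}\leq\det(HH^\top)\leq M^2.
\end{equation}
Let $F_1,\ldots,F_\nu$ be the blocks of the teams without leaders, let $d=\max_i|\det F_i|$, and let $\Delta_i\leq M^2$ be the determinant in~\eqref{eq:volume} for team $i$ alone. Now take $\mathcal Z$ to be the union of all $\nu$ teams. A maximal minor of $H$ that omits the hub column, or a column of team $i$, equals up to sign the corresponding minor for team $i$ times $\prod_{j\neq i}\det F_j$. By the Cauchy--Binet formula,
\[
M^{-2}\leq\sum_{i=1}^\nu\Delta_i\prod_{j\neq i}(\det F_j)^2\leq\nu M^2d^{2(\nu-1)}.
\]
Since $\nu\leq M$, the claim follows.
\end{proof}

Next, we express the competition for the relay as an inequality.

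\begin{lemma}\label{lem:det}
For any realization $A$, the determinant of the block of a team is the product of the determinants of the blocks $F_v$ of its modules. Moreover,
\begin{equation}\label{eq:two}
|\det F_v|\leq|\beta|\Bigl(|\tau^+|\,\bigl|\det A[\mathcal X_v^-]\bigr|+|\tau^-|\,\bigl|\det A[\mathcal X_v^+]\bigr|\Bigr),
\end{equation}
where $\beta$ is a $3\times3$ minor of $A$ and $\tau^\pm$ is the product of the weights along $P_v^\pm$. Each of $\det A[\mathcal X_v^\pm]$ is the product of the determinants of its rings.\hfill$\circ$
\end{lemma}

\begin{proof}
In a ring of a positive chain, the only edge of the team that enters node $3$ comes from node $2$. Every cycle cover of the team uses this edge, so it uses no cross edge of a positive clause. By mirror symmetry, it uses no cross edge at all. This proves the first claim.

In a cycle cover of a module, $s_1$ is entered from $\mathcal X_v^+$ or from $\mathcal X_v^-$. In the first case, its cycle enters $\mathcal X_v^+$ from $s_4$ and follows $P_v^+$, because all the other edges inside $\mathcal X_v^+$ are self-loops or point backward. Then, $\mathcal X_v^-$ is covered by its own cycles, and the remaining edges match $s_1,s_2,s_3$ to $s_2,s_3,s_4$. These covers contribute $\pm\beta\tau^+\det A[\mathcal X_v^-]$, where $\beta=\det A[\{s_2,s_3,s_4\},\{s_1,s_2,s_3\}]$. The second case is analogous. The last claim holds because $A[\mathcal X_v^\pm]$ is block triangular.
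\end{proof}

Our first lower bound places no restriction on the weights other than the budget.

\begin{theorem}\label{th:general}
If $K<e^{\gamma L/72}$, then every $K$-design on $\mathcal G(\varphi_0,L,m)$ has at least $m-1$ leaders.\hfill$\circ$
\end{theorem}

\begin{proof}
Suppose that at least two teams have no leader, and take $A$, $M$ and $F$ from Lemma~\ref{lem:norm}. Then, $|\det F|\geq M^{-3}$. This team is a single module, with one chain of each kind and no cross edges.

A segment of a spine is the only walk of its length between its endpoints in the whole network. Indeed, a positive chain can be left only at the end of its spine, a negative chain can be entered only at the start of its spine, and no edge of a chain skips ahead. The product of the weights on a segment is therefore an entry of a power of $A$, and has modulus at most $M$. It follows that $|\tau^\pm|\leq M^3$. Since $|\beta|\leq M^3$, inequality~\eqref{eq:two} shows that one of the two chains has determinant of modulus at least $M^{-9}/2\geq M^{-10}$. By mirror symmetry, we may assume that it is the positive chain.

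Let $F_0,\ldots,F_L$ be the blocks of its rings, let $q_0,\ldots,q_L$ be their characteristic polynomials, and let $\Pi=q_1\cdots q_L$. Thus, $|q_0(0)\Pi(0)|\geq M^{-10}$. Up to sign, the coefficient $a$ of $q_0$ is the weight of a self-loop, and its coefficient $c$ is a $2\times2$ minor of $A$ times the product of the weights on the segment from node $2$ to node $R$. Hence, $|a|\leq M$ and $|c|\leq M^3$. Also, $R\leq N\leq M$. Lemma~\ref{lem:poly}, with $D=M^3$, gives an eigenvalue $\lambda$ of $F_0$ such that
\[
|\Pi(\lambda)|\geq\tfrac12M^{-13/2}e^{\gamma L}\geq M^{-7}e^{\gamma L}.
\]

Let $x^{(0)}$ be a unit eigenvector of $F_0$ for $\lambda$. Let $G_j$ be the submatrix of $A$ with rows at level $j$ and columns at level $j-1$, and define
\begin{equation}\label{eq:extend}
x^{(j)}=(\lambda\mathbb I-F_j)^{-1}G_jx^{(j-1)}
\end{equation}
for $1\leq j\leq L$. Let $x$ consist of these blocks on the chain, and of zeros elsewhere. Then, $\|x\|\geq1$, and $x$ vanishes at all the leaders. The only edge that leaves the chain goes from its last node to $s_1$. Thus, $Ax-\lambda x$ is supported on $s_1$, and its norm is at most $M|x_4^{(L)}|$.

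By Cramer's rule, the $(4,1)$ entry of $(\lambda\mathbb I-F_j)^{-1}$ is the product of the three forward weights of the ring divided by $q_j(\lambda)$. Therefore, $x_4^{(L)}=x_R^{(0)}\tau/\Pi(\lambda)$, where $\tau$ is the product of the weights on a segment of the spine. Lemma~\ref{lem:norm}(b) now yields
\[
M^{-3}\leq\|Ax-\lambda x\|\leq M^2/|\Pi(\lambda)|\leq M^9e^{-\gamma L}.
\]
Hence, $e^{\gamma L}\leq M^{12}=K^{72}$, which contradicts the hypothesis.
\end{proof}

For contractive weights, each level attenuates the signal by a factor that grows with the number of teams. As a result, chains of constant length suffice, and the argument applies to every unsatisfiable formula.

\begin{theorem}\label{th:contractive}
If the monotone formula $\varphi$ is unsatisfiable, then every contractive $K$-design on $\mathcal G(\varphi,L,m)$ has at least $m-2^{36}K^{72/L}\ln K$ leaders.\hfill$\circ$
\end{theorem}

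\begin{proof}
Let $\nu$ be the number of teams without leaders. We show that $\nu\leq2^{36}K^{72/L}\ln K$, so we may assume that $\nu>120\ln K$. Set $\delta=60(\ln K)/\nu<1/2$, and take $A$, $M$ and $F$ from Lemma~\ref{lem:norm}. The matrix $A$ is contractive, so all its minors have modulus at most one. Moreover, $|\det F|^2\geq e^{-\delta}\geq1-\delta$. Thus, the squared singular values of $F$ lie in $[1-\delta,1]$, and
\begin{equation}\label{eq:orth}
\|\mathbb I-FF^\top\|\leq\delta.
\end{equation}

\emph{A violated clause.} By Lemma~\ref{lem:det}, for every variable $v$, one of $|\det A[\mathcal X_v^\pm]|$ is at least $|\det F|/2\geq1/3$. Declare $v$ false if this holds for $\mathcal X_v^+$, and true otherwise. Some clause is violated, and each of its chains has determinant of modulus at least $1/3$. By mirror symmetry, we may assume that this clause is positive. The block of each of its rings has determinant of modulus at least $1/3$, and hence smallest singular value at least $1/3$.

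\emph{Its levels are weakly coupled.} Consider a link $(\xi,\xi')$ in one of these chains, and let $\mathcal Y$ be the ring that contains $\xi$. In $F$, the row of $\xi'$ and a row indexed by $\mathcal Y$ can both be nonzero only in column $\xi$. By~\eqref{eq:orth}, $|A_{\xi'\xi}|\,\|A[\mathcal Y]e_\xi\|\leq\delta$, so $|A_{\xi'\xi}|\leq3\delta$.

Next, the row of $F$ at node $3$ of a ring has only one nonzero entry, which lies in the column of node $2$. By~\eqref{eq:orth}, its square is at least $1-\delta$. That column has norm at most one, so every cross edge of the clause has weight of modulus at most $\sqrt\delta$.

Now let level $j$ denote the union of the rings at level $j$ in all the chains of the clause. Let $F_j$ be its block, and let $G_j$ be the submatrix with rows at level $j$ and columns at level $j-1$. The matrix $G_j$ has at most nine nonzero entries, each of modulus at most $3\sqrt\delta$, so $\|G_j\|\leq9\sqrt\delta$. For $j<L$, the block $F_j$ is a direct sum of ring blocks, and every edge that leaves level $j$ enters level $j+1$.

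\emph{A hidden mode.} Let $q_0$ be the characteristic polynomial of one ring at level $0$, and let $\Pi(z)=\prod_{j=1}^{L-1}\det(z\mathbb I-F_j)$. This is a product of at most $3L$ quartics of the form~\eqref{eq:ring}, and $|q_0(0)\Pi(0)|\geq1/27$. Lemma~\ref{lem:poly}, with $D=M^3$, gives a root $\lambda$ of $q_0$ with $|\Pi(\lambda)|\geq M^{-3}$.

Take a unit eigenvector $x^{(0)}$ of $F_0$ for $\lambda$, define $x^{(1)},\ldots,x^{(L-1)}$ by~\eqref{eq:extend}, and set all the other entries of $x$ to zero. Then, $Ax-\lambda x$ is supported on level $L$, where it equals $G_Lx^{(L-1)}$. For $1\leq j<L$, the matrix $\lambda\mathbb I-F_j$ has size at most $12$ and norm at most $2$, so its inverse has norm at most $2^{11}/|\det(\lambda\mathbb I-F_j)|$. By Lemma~\ref{lem:norm}(b),
\[
M^{-3}\leq\|Ax-\lambda x\|\leq\frac{(9\sqrt\delta)^L\,2^{11(L-1)}}{|\Pi(\lambda)|}\leq M^3\bigl(2^{15}\sqrt\delta\bigr)^L.
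\]
Hence, $2^{30}\delta\geq M^{-12/L}=K^{-72/L}$, which gives the required bound on $\nu$.
\end{proof}

Combining the three theorems answers the first part of the research question.

\begin{corollary}\label{cor:gap}
Fix $p\geq24$, and let $K=n^p$. For each of the following statements, there are arbitrarily large strongly connected networks that satisfy it:
\begin{itemize}
\item[(i)] the optimum of the contractive version of $\mathcal P_2$ is $\Omega(n/p)$;
\item[(ii)] the optimum of $\mathcal P_2$ is $\Omega(n/(p\log n))$.
\end{itemize}
The implied constants are absolute. In all these networks, the optimum of $\mathcal P_1$ is one. Moreover, there are a node $h$ and contractive realizations $A_c$ and $A_o$ such that $(A_c,\{h\})$ is $K$-controllable and $(A_o,\{h\})$ is $K$-observable.\hfill$\circ$
\end{corollary}

\begin{proof}
We use $\mathcal G(\varphi_0,L,m)$, for which $n=m(968L+4)+1$, and let $m$ grow. The last two claims follow from Theorem~\ref{th:upper}. For (i), take $L=\lceil144p\rceil$. Theorem~\ref{th:contractive} gives at least $m-2^{36}p\sqrt n\ln n$ leaders, which exceeds $m/2$ for large $m$. For (ii), take $L=\lceil150p(\ln m)/\gamma\rceil$. For large $m$, we have $n\leq m^2$, so $n^p<e^{\gamma L/72}$, and Theorem~\ref{th:general} gives at least $m-1$ leaders.
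\end{proof}

\subsection{Computational complexity}

We turn to the second part of the research question.

\begin{theorem}\label{th:hard}
For every $\varepsilon\in(0,1)$, there is $\varepsilon'>0$ such that it is NP-hard to distinguish between strongly connected networks of the following two kinds:
\begin{itemize}
\item[(a)] there is a contractive $n^{24}$-design with one leader;
\item[(b)] every contractive $\exp(n^{\varepsilon'})$-design has at least $n^{1-\varepsilon}$ leaders.
\end{itemize}
This holds even for networks with a given node from which one contractive realization is $n^{24}$-controllable and another is $n^{24}$-observable.\hfill$\circ$
\end{theorem}

\begin{proof}
Satisfiability is NP-complete for formulas whose clauses have at most three literals and are each positive or negative~\cite{gold1978}, \cite[problem LO2]{garey1979}. Given such a formula, we repeatedly delete the clauses that contain a variable occurring with only one sign. We then append copies of $(v\vee v')\wedge(\neg v\vee\neg v')$ on new variables, until the number $w$ of occurrences exceeds a sufficiently large constant. These steps preserve satisfiability and unsatisfiability, and they produce a monotone formula $\varphi$.

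Let $q=\lceil4/\varepsilon\rceil$ and $\varepsilon'=1/(q+3)$, and build $\mathcal G(\varphi,w,w^q)$. This takes polynomial time, and $n\leq486w^{q+2}+1\leq w^{q+3}$. By Theorem~\ref{th:upper}, the hub has the property in the last sentence of the statement, and (a) holds if $\varphi$ is satisfiable. Otherwise, since $\exp(n^{\varepsilon'})\leq e^w$, Theorem~\ref{th:contractive} shows that the number of leaders is at least
\[
w^q-2^{36}e^{72}w\geq w^{q-1}\geq n^{1-\varepsilon}.\qedhere
\]
\end{proof}

In particular, fix $p\geq24$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the contractive version of $\mathcal P_2$ with $K=n^p$ within the factor $n^{1-\varepsilon}$. The factor $n$ is attained by making every agent a leader.

\section{Illustrative examples}\label{sec:ex}

We discuss three instances of the construction. The first shows that our count of the leaders is sharp up to a constant factor. The second measures the cost of the structural optimum, and the third shows the role of the cross edges.

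\subsection{Example 1}

Figure~\ref{fig:team} depicts one team of $\mathcal G(\varphi_0,L,m)$. The matrix $A_c$ of Corollary~\ref{cor:gap} closes the right-hand loop, and the hub drives the rings on the left directly. The matrix $A_o$ closes the left-hand loop, and the hub reads the rings on the right directly.

\begin{figure}[H]
\centering
\begin{tikzpicture}[>=stealth,thick]
\node[draw,circle] (h) at (0,1.9) {$h$};
\node[draw,rounded corners,minimum height=8mm] (s) at (0,0) {relay};
\node[draw,minimum height=8mm] (x) at (-4,0) {positive chain};
\node[draw,minimum height=8mm] (y) at (4,0) {negative chain};
\draw[->] (s) to[bend left=12] (x);
\draw[->] (x) to[bend left=12] (s);
\draw[->] (s) to[bend left=12] (y);
\draw[->] (y) to[bend left=12] (s);
\draw[->] (h) to[bend right=18] (s);
\draw[->] (s) to[bend right=18] (h);
\draw[->,dashed] (h) -- node[above left] {\small to every node} (x.north);
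\draw[->,dashed] (y.north) -- node[above right] {\small from every node} (h);
\end{tikzpicture}
\caption{The hub and one team of $\mathcal G(\varphi_0,L,m)$. The two loops compete for the relay.}
\label{fig:team}
\end{figure}

Each team has a path through all its nodes, formed by the positive spine, the relay and the negative spine. Give weight one to these paths and zero to all the other edges. Actuate the hub and the first node of each path, and measure the hub and the last node of each path. With horizon $N=968L+4$, both Gramians equal the identity. Together with Theorem~\ref{th:general}, this shows that the optimum of $\mathcal P_2$ lies between $m-1$ and $2m+1$ for every budget $K$ with $N\leq K<e^{\gamma L/72}$.

\subsection{Example 2}

Consider $\mathcal G(\varphi_0,L,3)$, which has $n=2904L+13$ nodes. Every solution to $\mathcal P_1$, including the one computed in~\cite{rap2021}, has a single leader. By Theorem~\ref{th:general}, it needs a budget $e^{\Omega(n)}$, whichever real weights are chosen. On the same network, one leader meets the budget $n^{24}$ for either goal alone, and the seven leaders of Example~1 meet the budget $n$ for both. More generally, any design with at most $k$ leaders on $\mathcal G(\varphi_0,L,k+2)$ needs a budget $e^{\Omega(n/k)}$.

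\subsection{Example 3}

Let $\varphi=(v\vee v')\wedge(\neg v\vee\neg v')$, and make $v$ true and $v'$ false. The positive chain of $v'$ splits into short rings, each of which reports to the long ring of $v$ through one cross edge. Likewise, the long ring of $v'$ drives each short ring in the negative chain of $v$. By Theorem~\ref{th:upper}, the hub alone gives an $n^{24}$-design, for all $L$ and $m$.

Now append the clauses $v$ and $v'$. The formula becomes unsatisfiable, and the optimum of $\mathcal P_1$ is still one. However, for $L=\lceil144p\rceil$, Theorem~\ref{th:contractive} shows that a contractive $n^p$-design needs $(1-o(1))m$ leaders.

\section{Conclusions}\label{sec:conc}

Structural controllability and observability never compete for the weights of a network, but their quantitative versions do. Under a budget $n^p$ with $p\geq24$, this competition alone can raise the number of leaders from one to $\Omega(n)$ for contractive weights, and to $\Omega(n/\log n)$ for arbitrary real weights. For contractive weights, it also turns the polynomial-time problem of~\cite{rap2021} into one that is NP-hard to approximate within $n^{1-\varepsilon}$.

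We do not know whether the linear bound and the hardness result extend to arbitrary weights, and we have not optimized the exponent $24$ or the constants. Our networks have a hub of large degree, and our one-leader designs use weights of both signs. It remains open whether similar gaps occur in networks of bounded degree, or with nonnegative weights.

\begin{thebibliography}{99}

\bibitem{olshevsky2014}
A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~1, no.~3, pp.~249--258, 2014.

\bibitem{rss2021}
G.~Ramos, D.~Silvestre, and C.~Silvestre, ``The robust minimal controllability and observability problem,'' \emph{International Journal of Robust and Nonlinear Control}, 2021.

\bibitem{rap2021}
G.~Ramos, A.~P. Aguiar, and S.~Pequito, ``Minimum jointly structural input and output selection for strongly connected networks,'' arXiv:2111.13449, 2021.

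\bibitem{lin1974}
C.-T. Lin, ``Structural controllability,'' \emph{IEEE Transactions on Automatic Control}, vol.~19, no.~3, pp.~201--208, 1974.

\bibitem{pka2016}
S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~2, pp.~303--318, 2016.

\bibitem{pzb2014}
F.~Pasqualetti, S.~Zampieri, and F.~Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~1, no.~1, pp.~40--52, 2014.

\bibitem{olshevsky2016}
A.~Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic capacity,'' \emph{Systems \& Control Letters}, vol.~96, pp.~45--50, 2016.

\bibitem{tzoumas2016}
V.~Tzoumas, M.~A. Rahimian, G.~J. Pappas, and A.~Jadbabaie, ``Minimal actuator placement with bounds on control effort,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~3, no.~1, pp.~67--78, 2016.

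\bibitem{lindmark2018}
G.~Lindmark and C.~Altafini, ``Minimum energy control for complex networks,'' \emph{Scientific Reports}, vol.~8, art.~3188, 2018.

\bibitem{becker2020}
C.~O. Becker, S.~Pequito, G.~J. Pappas, and V.~M. Preciado, ``Network design for controllability metrics,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~7, pp.~1404--1415, 2020.

\bibitem{erdos1950}
P.~Erd\H{o}s and P.~Tur\'an, ``On the distribution of roots of polynomials,'' \emph{Annals of Mathematics}, vol.~51, pp.~105--119, 1950.

\bibitem{dunkl1964}
C.~F. Dunkl and K.~S. Williams, ``A simple norm inequality,'' \emph{American Mathematical Monthly}, vol.~71, pp.~53--54, 1964.

\bibitem{hayman1972}
W.~K. Hayman, ``Angular value distribution of power series with gaps,'' \emph{Proceedings of the London Mathematical Society (3)}, vol.~24, pp.~590--624, 1972.

\bibitem{valiant1979}
L.~G. Valiant, ``The complexity of computing the permanent,'' \emph{Theoretical Computer Science}, vol.~8, pp.~189--201, 1979.

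\bibitem{gold1978}
E.~M. Gold, ``Complexity of automaton identification from given data,'' \emph{Information and Control}, vol.~37, pp.~302--320, 1978.

\bibitem{garey1979}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman, 1979.

\end{thebibliography}

\end{document}
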